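# What Influence Functions Can and Cannot Do at Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-based influence functions (HIF) predict how a stationary point of the training loss moves when the examples are re-weighted. Schioppa et al. showed that this needs no convexity: a non-degenerate saddle point moves as HIF predict, provided the re-weighting is small enough. We ask whether removing one example is small enough. We answer in the spherical spin glass, the standard model of a loss dominated by saddles. With $N$ parameters and $n$ examples, the threshold at a typical saddle is $n=N^2$, up to logarithmic factors. Above it, HIF predict the leave-one-out effect with vanishing relative error. Below it, every nearby stationary point of the new loss is at distance at least of order $n^{-1/4}$, and every method built from gradients and Hessians asymptotically misses at least half of the squared displacement. This includes damped, Arnoldi-based and Newton-step methods. At a well-conditioned minimum of the same loss, $n\to\infty$ suffices whatever the value of $N$. Both sides of the threshold follow from theorems in which the Hessian is a prescribed matrix and only its spectrum matters.

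## 1 Introduction and related work

Influence functions estimate the effect of re-weighting a training example without retraining [KL17]. Their classical derivation assumes a strictly convex loss. Neural network losses are not convex, and their Hessians typically have eigenvalues of both signs, many of them near zero [DPG+14, GKX19].

Schioppa, Filippova, Titov and Zablotskaia [SFTZ23] examined the assumptions behind influence functions and concluded that convexity can be dispensed with. By their Theorem 1, a stationary point with invertible Hessian continues to a branch of stationary points of the perturbed loss, and the derivative of this branch is the *Hessian-based influence function* (HIF). They treat eigenvalues near zero as a numerical difficulty, and they locate the real obstacle in the training dynamics.

That theorem holds in a neighborhood of unspecified size. *At a saddle point, is the removal of a single example small enough for it to be useful?* If not, can a better treatment of the Hessian repair the prediction? Neither question involves an optimizer.

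Our first contribution (Theorem 1) is an error bound for HIF at a stationary point with any invertible Hessian, when the perturbation and the higher derivatives are Gaussian. Our second and main contribution (Theorem 2) is a converse. When the spectrum is dense around zero, *all* nearby stationary points avoid *any* prediction made from first and second derivatives.

Our third contribution (Theorem 3) is that these bounds meet at the typical saddles of the spherical spin glass, a common model for the loss of a deep network [CHM+15]. *Such a saddle is predictable when the root mean square change of the data weights is below $1/N$, and unpredictable when it is above*, up to logarithmic factors. We also show (Theorem 4) that selecting an exceptional saddle does not restore a linear response.

Existing accuracy guarantees assume a bounded inverse Hessian [GSL+19] or a convex problem [RM20, ZAK+25, Cui26]. The failures reported in [BPF21, BNL+22] are empirical comparisons with retraining. We know of no earlier sample-size threshold for influence functions at saddles, and no earlier lower bound there that covers all second-order methods.

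On the landscape side, we build on the Kac–Rice analysis of [ABČ13]. Deep *minima* are followed under a perturbation of the loss in [SZ17]. Pairs of stationary points of *one* loss are counted in [SZ21, KD23], and the replica calculation of [KD23] finds that saddles have arbitrarily close neighbors. Our problem requires two losses, a prescribed Hessian, and distances almost as small as $N^{-1/2}$. The ratio in Theorem 2 is the one that governs topological trivialization [Fyo15, BČNS22]. Approximate stationary points, which we also need to control, are handled by a different method in [HS23].

## 2 Definition of the model and notation

**The loss.** Fix $p\ge3$. The parameter $\theta$ lies on the unit sphere in $\mathbb R^{N+1}$. An example is a tensor $X_i$ of order $p$ with independent standard Gaussian entries. Its loss is $l_i(\theta)=-\langle X_i,\theta^{\otimes p}\rangle$, which equals $\frac12\|X_i-\theta^{\otimes p}\|^2$ up to a constant. The training loss is $L=n^{-1/2}\sum_{i\le n}l_i$.

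We give the examples deterministic weights $1+\varepsilon e_i$, where $\sum e_i=0$ and $\sum e_i^2=n$. Thus $\varepsilon$ is the root mean square change of the weights. The perturbed loss is
$$\mathcal L(\theta,\varepsilon)=L(\theta)+\varepsilon G(\theta),$$
where $G=n^{-1/2}\sum e_il_i$ is an independent copy of $L$. Removing $r$ examples and rescaling the remaining weights corresponds to $\varepsilon=\sqrt{r/(n-r)}$.

**Displacements.** Near a point $\theta_0$ we write $\theta=(\theta_0+y)/\sqrt{1+|y|^2}$, with $y\in\theta_0^\perp\cong\mathbb R^N$. Expand $f(y)=L(\theta_0+y)$ into homogeneous parts:
$$f=\sum_{j=0}^pf_j,\qquad f_j(y)=\binom pj^{1/2}\langle J_j,y^{\otimes j}\rangle .$$
For fixed $\theta_0$, the $J_j$ can be taken to be independent standard Gaussian tensors. Expand $G$ in the same way as $g=\sum g_j$, and set $\tilde f=f+\varepsilon g$. Then $y$ is a stationary point of $\mathcal L(\cdot,\varepsilon)$ exactly when
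$$\nabla\tilde f(y)=\frac{p\tilde f(y)}{1+|y|^2}\,y.\tag{1}$$
The point $\theta_0$ is stationary for $L$ when $f_1=0$. Its Hessian and the HIF prediction are then
$$H=\nabla^2f_2-pf_0I,\qquad y_{\rm HIF}=-\varepsilon H^{-1}\nabla g_1 .$$

**Predictors.** A *second-order predictor of dimension $m$* is a subspace $U\subset\mathbb R^N$ of dimension at most $m$, computed from the values, gradients and Hessians of $l_1,\dots,l_n$ at $\theta_0$. Every vector of $U$ counts as a prediction, so coefficients may be fitted in hindsight. Each of the following spans a predictor of dimension one:

- HIF with any damping;
- a Newton step on the perturbed loss;
- Arnoldi-based influence functions [SZVS22];
- a conjugate residual iterate;
- TracIn at a single checkpoint [PLKS20].

**Typical saddles.** Let $E_\infty=2\sqrt{(p-1)/p}$, and fix a compact interval $\mathcal I\subset(-E_\infty,E_\infty)$ of positive length. Let $\mathrm{Crit}$ be the set of stationary points of $L$ with $L(\theta_0)/\sqrt{N+1}\in\mathcal I$. At these loss levels, typical stationary points have a positive fraction of eigenvalues of each sign. We use the law
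$$\mathbb P_{\mathcal I}(\mathcal A)=\frac{\mathbb E\,\#\{\theta_0\in\mathrm{Crit}:\mathcal A\text{ holds at }\theta_0\}}{\mathbb E\,\#\mathrm{Crit}} .$$

By the Kac–Rice formula [ABČ13], $\mathbb P_{\mathcal I}$ is obtained by conditioning on $f_1=0$ and re-weighting by $|\det H|\,\mathbf 1\{f_0/\sqrt{N+1}\in\mathcal I\}$. In particular, $g$ keeps its law and stays independent of $f$. The parts of the $l_i$ of degree at least three keep their law and stay independent of all parts of lower degree.

For $p\ge32$ and $\mathcal I\subset(-E_\infty,0)$, the ratio $\#\mathrm{Crit}/\mathbb E\,\#\mathrm{Crit}$ tends to one in probability, by [SZ21, Theorem 1] and the first-moment asymptotics of [ABČ13]. An event of $\mathbb P_{\mathcal I}$-probability tending to one then holds at all but a vanishing fraction of the points of $\mathrm{Crit}$.

## 3 Assumptions needed to use HIF at a saddle point

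### 3.1 Assumption #1: Removing one example is a small perturbation

The implicit function theorem sends $\varepsilon$ to zero with the loss fixed. In applications $\varepsilon$ is set by the data and $N$ is large. The range of validity must therefore reach $\varepsilon=(n-1)^{-1/2}$.

### 3.2 Assumption #2: The displacement is of the order of the perturbation

Even if HIF are inaccurate, one may hope that *some* stationary point of the new loss lies within $O(\varepsilon)$ of the old one. The abundance of saddles makes this plausible.

### 3.3 Assumption #3: Small eigenvalues are only a numerical problem

Damping and spectral truncation remove the instability of $H^{-1}$. Using them to predict a stationary point presupposes that second-order information essentially determines its position.

## 4 Examining the assumptions

*All proofs are deferred to the Appendix.*

### 4.1 Assumption #1 holds below a scale set by the spectrum

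For invertible $H$, define
$$\lambda=\|H^{-1}\|^{-1},\qquad S=\operatorname{tr}|H|^{-1},\qquad\kappa=S/\lambda .$$

**Theorem 1.** *Let $B\ge1$ and $\alpha\in(0,1)$. There is $C=C(p,B,\alpha)$ with the following property. Condition on $f_1=0$ and on any values of $f_0$ and $H$ such that $H$ is invertible and $|f_0|,\|H\|\le B\sqrt N$. If $C\varepsilon\kappa\le1$, then with probability at least $1-\alpha$ there is a smooth branch $y(t)$, $0\le t\le\varepsilon$, of stationary points of $\mathcal L(\cdot,t)$ with $y(0)=0$ and*
$$\frac{|y(\varepsilon)-y_{\rm HIF}|}{|y_{\rm HIF}|}\le C\varepsilon\,\frac{\kappa^{3/2}}{\|H^{-1}\|_F}.\tag{2}$$

Call $H$ *well-conditioned* if $\lambda\ge c\sqrt N$. Then $\kappa$ and $\|H^{-1}\|_F$ are of order one, so the relative error is $O(\varepsilon)$ uniformly in $N$.

At a typical saddle we will find $\lambda^{-1}=O(\sqrt N)$ and $\kappa=O(N\log N)$ in probability. The usual Newton–Kantorovich argument, which uses operator norms only, would reach $\varepsilon\ll N^{-3/2}$ there. Theorem 1 reaches almost $N^{-1}$.

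### 4.2 Assumption #3 fails when the spectrum is dense around zero

Call a symmetric matrix *$(k,\mu,w)$-dense* if every interval $[a-\mu,a+\mu]$ with $|a|\le w$ contains at least $k$ of its eigenvalues. This places no condition on the rest of the spectrum, so outliers are allowed.

The next result does not refer to the sphere. Let $\xi(q)=\sum_{j=1}^pc_jq^j$ with $0\le c_j\le B$, and let
$$h(y)=\sum_{j=1}^p\sqrt{c_j}\,\langle J_j,y^{\otimes j}\rangle$$
be the Gaussian polynomial on $\mathbb R^N$ with covariance $\xi(y\cdot y')$.

**Theorem 2.** *There is $C=C(p,B)$ such that the following holds for $N\ge2$. Fix a vector $b$, a subspace $U$ of dimension at most $m$, a $(k+m,\mu,w)$-dense matrix $H$, and $R\in[N^{-B},1]$. Assume that*
$$\|H\|,\ w,\ \mu,\ \mu^{-1}\le N^B,\qquad w\ge C\sqrt{N\xi''(R^2)} .$$
*Put $\eta^2=2\mu^2/k$ and let $\alpha\in(0,1)$. With probability at least $1-N^{C(m+1)}e^{-\alpha k/8}$, every $y$ such that $|y|\le R$, $\xi'(|y|^2)\ge N^{-B}$ and*
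$$b+Hy+\nabla h(y)-sy\in U\quad\text{for some }|s|\le w/2\tag{3}$$
*satisfies*
$$\operatorname{dist}(y,U)^2>(1-\alpha)\,\frac{\xi'(|y|^2)}{\xi''(|y|^2)+\eta^2}.\tag{4}$$

Condition (3) covers the stationary points of $b\cdot y+\frac12y^\top Hy+h(y)$. The scalar $s$ also allows for a Lagrange multiplier or a proximal penalty. The right side allows for an additional term in the loss that depends only on the coordinates in $U$.

For cubic $h$ we have $\xi'(q)/\xi''(q)=q/2$. So once $\xi''\gg\eta^2$, *about half of $|y|^2$ or more lies outside $U$, however $U$ was chosen from $b$ and $H$.*

The proof compares (3) with a random *linear* equation, which has exactly one solution. We give the linear equation the same noise in its Hessian. Where (4) fails, the nonlinear equation has more noise in its gradient. Each of the $k$ nearly flat directions then lowers the expected number of solutions by a constant factor. The determinants in the two counts cancel up to a polynomial factor, so we never need to evaluate them.

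### 4.3 At a typical saddle the threshold is $1/N$

**Theorem 3.** *Let $N\to\infty$ and $\varepsilon=\varepsilon_N\to0$. The following hold under $\mathbb P_{\mathcal I}$.*

1. *Suppose $\varepsilon N\log^{3/2}N\to0$. Then the branch $y(t)$ exists on $[0,\varepsilon]$ with probability tending to one, and $|y(\varepsilon)-y_{\rm HIF}|/|y_{\rm HIF}|\to0$ in probability.*

2. *Suppose $\varepsilon N/\log N\to\infty$. For each $\alpha\in(0,\frac12)$ there is $R=R(p,\mathcal I,\alpha)>0$ such that the following holds for any second-order predictor $U$ of dimension $m=o(\varepsilon N/\log N)$. With probability tending to one, every stationary point $y$ of $\mathcal L(\cdot,\varepsilon)$ with $|y|\le R$ satisfies*
$$|y|\ge(1-\alpha)\binom{p-1}{2}^{-1/4}\sqrt\varepsilon\tag{5}$$
*and*
$$\min_{\hat y\in U}|y-\hat y|^2\ge\Big(\frac12-\alpha\Big)|y|^2.\tag{6}$$

Part 2 concerns all stationary points in a ball of fixed radius. It therefore does not matter whether the original branch survives, or which of these points a retraining procedure finds.

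### 4.4 Choosing the saddle does not rescue Assumption #2

The expected size of $\mathrm{Crit}$ is exponential in $N$, and an algorithm might select an atypical point. A weaker form of (5) holds for every selection.

**Theorem 4.** *There are $c,C>0$, depending on $p$ and $\mathcal I$, with the following property. Let $\varepsilon\to0$ with $\varepsilon\ge CN^{-1/2}$, and let $\theta_0\in\mathrm{Crit}$ be selected by any rule that depends only on $L$. With probability tending to one, $\mathcal L(\cdot,\varepsilon)$ has no stationary point with $|y|\le c\,\varepsilon^{2/3}$.*

For this model we draw three conclusions.

> 1. Convexity is not needed for HIF to exist. However, passing from a well-conditioned minimum to a typical saddle shrinks their range of validity by a factor of about $N$.
> 2. Outside that range, no damping, truncation or linear solver recovers a nearby stationary point.
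> 3. This failure belongs to the loss itself and is separate from the divergence of training trajectories.

## 5 Illustrating the theory on leave-one-out

Removing one example gives $\varepsilon=(n-1)^{-1/2}$, and the theorems read as follows.

| Stationary point | Sample size | Displacement | Prediction |
|---|---|---|---|
| Well-conditioned | $n\gg1$ | of order $n^{-1/2}$ | HIF are accurate |
| Typical saddle | $n\gg N^2\log^3N$ | as given by HIF | HIF are accurate |
| Typical saddle | $1\ll n\ll N^2/\log^2N$ | at least $c\,n^{-1/4}$ | all second-order methods fail |
| Any point of $\mathrm{Crit}$ selected from $L$ | $1\ll n\le cN$ | at least $c\,n^{-1/3}$ | no claim |

Influence scores are evaluated in [SFTZ23] by their Pearson correlation with the true changes of test losses. Our results translate to that metric. Given a displacement $y$ and a prediction $\hat y\neq0$, let $\operatorname{corr}(y,\hat y)$ be the correlation, over a fresh test example with loss $l$, between $l(\theta)-l(\theta_0)$ and the score $\hat y\cdot\nabla l(\theta_0)$.

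**Corollary 1.** *In part 1 of Theorem 3, $\operatorname{corr}(y(\varepsilon),y_{\rm HIF})\to1$ in probability. In part 2, with probability tending to one, $|\operatorname{corr}(y,\hat y)|\le\sqrt{1/2+\alpha}$ for every stationary point with $|y|\le R$ and every nonzero $\hat y\in U$.*

## 6 Limitations

Theorems 1 and 2 allow a prescribed Hessian, but they need isotropic Gaussian higher derivatives. Theorems 3 and 4 concern a model with no planted signal. We do not claim the exponent $2$ for trained networks, and we report no experiments. Methods that use third derivatives or the training trajectory are not covered by (6).

Above the threshold in $\varepsilon$, we do not determine whether the original branch ends or continues to an unpredictable position. We also do not prove that the bounds (5) and (6) are attained. The two parts of Theorem 3 leave a gap of $\log^{5/2}N$ in $\varepsilon$.

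## 7 Conclusions

A non-degenerate saddle always has an influence function. We determined how far that function can be trusted in the standard random model of saddles: up to a root mean square change of about $1/N$ in the data weights. For leave-one-out this requires about $N^2$ examples. With fewer, the gradients and Hessians at the trained point no longer suffice to locate a nearby stationary point of the new loss.

# Appendix

Constants $c,C$ may change from line to line and do not depend on $N$ or $\varepsilon$. A GOE matrix has off-diagonal variance $1$ and diagonal variance $2$. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, $Z$ for a standard Gaussian vector, and $d\omega$ for surface measure on the unit sphere.

We use one standard bound repeatedly. If $J$ is a standard Gaussian tensor of order $j$ and $\|A\|\le1$, then
$$\mathbb E\sup_{|u_1|,\dots,|u_j|\le1}\langle J,Au_1\otimes\dots\otimes Au_j\rangle\le j^{3/2}\|A\|_F.\tag{7}$$
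This follows from the Sudakov–Fernique inequality, by comparison with $\sqrt j\sum_iZ_i\cdot Au_i$. The supremum is $1$-Lipschitz in $J$. Taking $A=I$, the operator norm of $J$ is therefore at most $C\sqrt N$ with probability at least $1-e^{-N}$.

## A Proof of Theorem 1

Let $A=\lambda^{1/2}|H|^{-1/2}$. Then
$$\|A\|=1,\qquad\|A\|_F=\lambda\sqrt\kappa\ge1,\qquad\lambda^{-1}AHA=\operatorname{sgn}(H).$$
Since $S\ge\sqrt N/B$ and $\lambda\le B\sqrt N$, we also have $\sqrt N/\lambda\le B\kappa$ and $\kappa\ge B^{-2}$.

By (7) and Markov's inequality, there is $C_0$ such that the following event has probability at least $1-\alpha/2$: the number $|g_0|$, and the operator norms of the tensors of $g_j(A\,\cdot)$ for $j\ge1$ and of $f_j(A\,\cdot)$ for $j\ge3$, are all at most $C_0\lambda\sqrt\kappa$. We work on this event.

By Euler's identity, (1) is equivalent to
$$\sum_{j=0}^p\big[\nabla\tilde f_j(y)-(p-j)\tilde f_j(y)\,y\big]=0.\tag{8}$$
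Replace $\varepsilon$ by $t\in[0,\varepsilon]$, substitute $y=Au$, and multiply by $\lambda^{-1}A$. This gives
$$\operatorname{sgn}(H)u+t\lambda^{-1}A\nabla g_1+\mathcal R_t(u)=0,\qquad\mathcal R_t(0)=0 .$$

Put $\varrho=2C_0\varepsilon\sqrt\kappa$, which is at most $1$ when $\varepsilon\kappa$ is small. The middle term has norm at most $\varrho/2$. On the ball $|u|\le\varrho$, the terms of $\mathcal R_t$ have the following Lipschitz constants:

- at most $C\sqrt\kappa\,\varrho$ for the terms from $f_j$ with $j\ge3$;
- at most $C\varepsilon\sqrt\kappa$ for the terms from $g$;
- at most $C\lambda^{-1}\sqrt N\varrho^2\le C\kappa\varrho^2$ for the remaining term $-(p-2)\lambda^{-1}f_2(Au)A^2u$.

Their sum is at most $C\varepsilon\kappa$, which we may assume is at most $1/2$. Hence
$$u\mapsto-\operatorname{sgn}(H)\big(t\lambda^{-1}A\nabla g_1+\mathcal R_t(u)\big)$$
is a contraction of the ball. Its fixed point $u(t)$ is smooth in $t$ by the implicit function theorem, and $u(0)=0$. For $y(t)=Au(t)$ we obtain $|y(t)|\le\varrho$ and
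$$|y(\varepsilon)-y_{\rm HIF}|\le|\mathcal R_\varepsilon(u(\varepsilon))|\le C\varepsilon^2\kappa^{3/2}.$$

Finally, $y_{\rm HIF}$ has the law of $\varepsilon\sqrt p\,H^{-1}Z$. The variable $V=|H^{-1}Z|^2/\|H^{-1}\|_F^2$ satisfies $\mathbb Ee^{-\tau V}\le(1+2\tau)^{-1/2}$ for $\tau>0$. Taking $\tau=1/(2c^2)$ gives $\mathbb P(V\le c^2)\le c\sqrt e$. Thus $|y_{\rm HIF}|\ge c\varepsilon\|H^{-1}\|_F$ with probability at least $1-\alpha/2$, for small $c$. This proves (2). ∎

## B Proof of Theorem 2

We begin with two lemmas. For a symmetric $d\times d$ matrix $A$ and $u\in\mathbb R^d$, define
$$\psi_{A,u}(\beta)=\beta^{d/2}\int\varphi_1(u+\sqrt\beta A\omega)\,d\omega .$$
By scaling,
$$r^d\int\varphi_\sigma(u+rA\omega)\,d\omega=\psi_{A,u/\sigma}(r^2/\sigma^2).\tag{9}$$
The first lemma measures the effect of extra gradient noise.

**Lemma 1.** *Suppose $A$ has at least $k\ge3$ eigenvalues in $[-\mu,\mu]$. For $0<\beta_1<\beta_2\le k/(2\mu^2)$ and every $u$,*
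$$\psi_{A,u}(\beta_1)\le\frac{\psi_{A,0}(\beta_2)}{(\beta_2/\beta_1)^{k/4}-1}.$$

*Proof.* The function $\nu(\beta)=\psi_{A,u}(\beta)/(2\beta)$ is the density of the image of the measure $\varphi_1(u+Ax)\,dx$ under $x\mapsto|x|^2$. This measure factorizes over the span of $k$ eigenvectors with eigenvalues in $[-\mu,\mu]$ and its orthogonal complement. Hence $\nu=\nu_1*\nu_2$, where $\nu_2$ is a locally finite measure on $[0,\infty)$ and
$$\nu_1(\beta)=\text{const}\cdot\beta^{k/2-1}\int_{S^{k-1}}e^{-\beta|A\omega|^2/2}\cosh(\sqrt\beta\,u\cdot A\omega)\,d\omega .$$
In this integral $|A\omega|\le\mu$, so $\beta^{1-k/2}e^{\mu^2\beta/2}\nu_1(\beta)$ is non-decreasing.

Let $\beta\le k/(2\mu^2)$, $0<\vartheta<1$ and $0\le\gamma\le\vartheta\beta$. Since $(\vartheta\beta-\gamma)/(\beta-\gamma)\le\vartheta$ and $e^{1-\vartheta}\le1/\vartheta$,
$$\nu_1(\vartheta\beta-\gamma)\le\vartheta^{k/2-1}e^{k(1-\vartheta)/4}\nu_1(\beta-\gamma)\le\vartheta^{k/4-1}\nu_1(\beta-\gamma).$$
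Integrating against $\nu_2(d\gamma)$ shows that $\beta^{-k/4}\psi_{A,u}(\beta)$ is non-decreasing on $(0,k/(2\mu^2)]$, for every $u$. Therefore
$$\frac4k\Big[\Big(\frac{\beta_2}{\beta_1}\Big)^{k/4}-1\Big]\psi_{A,u}(\beta_1)\le\int_0^{\beta_2}\psi_{A,u}\frac{d\beta}\beta\le\int_0^{\beta_2}\psi_{A,0}\frac{d\beta}\beta\le\frac4k\psi_{A,0}(\beta_2).$$
The middle step is Anderson's inequality. Indeed, the integral equals $2\int_{|x|^2\le\beta_2}\varphi_1(u+Ax)\,dx$, which is even and log-concave in $u$. ∎

For symmetric $M$ put $\Delta(M)=|\det(M+i\eta)|$. For a unit vector $\omega$, let $M^\omega$ be the compression of $M$ to $\omega^\perp$. By Cramer's rule, $\Delta(M^\omega)/\Delta(M)=|\omega^\top(M+i\eta)^{-1}\omega|$. Bounding this below by the modulus of its imaginary part, and above by the operator norm, gives
$$\frac{\eta}{\|M\|^2+\eta^2}\le\frac{\Delta(M^\omega)}{\Delta(M)}\le\frac1\eta.\tag{10}$$
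The second lemma is a regularized form of the fact that a linear equation has one solution.

**Lemma 2.** *Let $K$ be a symmetric $d\times d$ matrix, $v\ge0$, and $M=K+\sqrt v\,W$ with $W$ a GOE matrix. Put $\Gamma_v=\inf_\omega\mathbb E\Delta(M^\omega)$ and let $a\sim\mathcal N(0,v)$. Then*
$$\Gamma_v\;\mathbb E_a\,\psi_{K-a,0}\Big(\frac1{v+\eta^2}\Big)\le\frac{d\sqrt e}\eta .$$

*Proof.* Let $\varrho=1/\eta$. The function $\varphi_1(Mx)$ is non-increasing along rays, so
$$\varrho^d\int\varphi_1(\varrho M\omega)\,d\omega\le d\int_{|x|\le\varrho}\varphi_1(Mx)\,dx\le d\sqrt e\int\varphi_1(Mx)e^{-\eta^2|x|^2/2}dx=\frac{d\sqrt e}{\Delta(M)}.$$
Multiply by $\Delta(M)$, use $\Delta(M)\ge\eta\Delta(M^\omega)$, and take expectations. Since $M^\omega$ and $M\omega$ are independent,
$$\eta\,\Gamma_v\,\varrho^d\int\mathbb E\varphi_1(\varrho M\omega)\,d\omega\le d\sqrt e .$$
Now $W\omega\sim\mathcal N(0,I+\omega\omega^\top)$, so
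$$\mathbb E\varphi_1(\varrho M\omega)=\mathbb E_a\,\varphi_{\sqrt{1+v\varrho^2}}\big(\varrho(K-a)\omega\big).$$
Apply (9), noting that $\varrho^2/(1+v\varrho^2)=1/(v+\eta^2)$. ∎

We now prove the theorem. We may assume $\alpha k\ge8$, since otherwise the probability bound is trivial. Then $k\ge8$ and $\alpha\ge8/N$. Both $\eta$ and $1/\eta$ are at most $N^C$.

Let $\Omega$ be the event that every $J_j$ has operator norm at most $C\sqrt N$, so that $\mathbb P(\Omega^c)\le pe^{-N}$. On $\Omega$, the second and third derivatives of $h$ are bounded by $C\sqrt N$ on $|y|\le2$. By Cauchy–Schwarz, on $\Omega$ we also have
$$|\nabla h(y)|\le C_1\sqrt{N\xi'(|y|^2)}\quad\text{for all }y.\tag{11}$$

**Step 1: Slices orthogonal to $U$.** Let $\Pi$ be the projection onto $U^\perp$, and let $d=\dim U^\perp$. Fix $t\in U$ with $|t|\le1$, and fix $|s|\le w/2$. For $z\in U^\perp$ define
$$\Phi(z)=\Pi\big[b+(H-s)(t+z)+\nabla h(t+z)\big]=b'+Kz+\Pi\nabla h(t+z).$$
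Here $b'=\Pi(b+Ht)$, and $K$ is the compression of $H-s$ to $U^\perp$. By interlacing, $K-a$ has at least $k$ eigenvalues in $[-\mu,\mu]$ whenever $|a|\le w/2$.

Let $\delta=N^{-D}$, where $D=D(p,B)$ is chosen in Step 2. Write $z=r\omega$ with $|\omega|=1$, and set
$$q=|t|^2+r^2,\qquad v=\xi''(q),\qquad\sigma^2=\xi'(q)+\delta^2 .$$
Differentiating the covariance $\xi(|t|^2+z\cdot z')$ gives two facts:

- $\Phi(z)$ is Gaussian with mean $b'+Kz$ and covariance $\xi'(q)I+vzz^\top$;
- $(\nabla\Phi(z))^\omega$ is independent of $\Phi(z)$ and has the law of $(K+\sqrt v\,W)^\omega$.

Let $\mathcal Z$ be the deterministic set of $z$ that satisfy
$$q\le4R^2,\qquad\xi'(q)\ge\tfrac12N^{-B},\qquad r^2(v+\eta^2)\le(1-\tfrac\alpha2)\sigma^2\tag{12}$$
and
$$|b'+Kz|\le(C_1+3)\sigma\sqrt N.\tag{13}$$
Define the smoothed count
$$Y_{t,s}=\int_{\mathcal Z}\varphi_\delta(\Phi(z))\,\Delta(\nabla\Phi(z))\,dz .$$

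**Step 2: A violation makes one count large.** Take $\delta^2$-nets of the unit ball of $U$ and of $[-w/2,w/2]$. They give at most $N^{C(m+1)}$ pairs $(t,s)$.

Suppose that $\Omega$ holds and that $y=t_0+z_0$, with $t_0\in U$ and $z_0\in U^\perp$, meets the conditions of the theorem with $s=s_0$ but violates (4). Choose a net pair $(t,s)$ within $\delta^2$ of $(t_0,s_0)$ in each component. Put
$$M_0=\nabla\Phi(z_0),\qquad\mathcal E=\{\zeta:|M_0\zeta|^2+\eta^2|\zeta|^2\le4N\delta^2\}.$$

In this step $C'$ denotes constants that do not depend on $D$. We have $|\Phi(z_0)|\le N^{C'}\delta^2$, and $|\zeta|\le N^{C'}\delta$ on $\mathcal E$. For large $D$, Taylor's theorem gives, for $\zeta\in\mathcal E$,
$$|\Phi(z_0+\zeta)-M_0\zeta|\le N^{C'}\delta^2\le\frac\delta N,\qquad\|\nabla\Phi(z_0+\zeta)-M_0\|\le N^{C'}\delta\le\frac\eta N.\tag{14}$$

The inequalities (12) hold at $(t_0,z_0)$ with slack at least $N^{-C'}$, and both sides of each are $N^{C'}$-Lipschitz nearby. So they hold at $(t,z_0+\zeta)$ for large $D$. By (14), $|\Phi(z_0+\zeta)|\le3\delta\sqrt N$, and with (11) this gives (13). Hence $z_0+\mathcal E\subset\mathcal Z$.

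The first bound in (14) gives $|\Phi(z_0+\zeta)|^2\le|M_0\zeta|^2+5\delta^2$. The second gives $\Delta(\nabla\Phi(z_0+\zeta))\ge e^{-1/2}\Delta(M_0)$, by Weyl's inequality and because $\log|x+i\eta|$ is $(2\eta)^{-1}$-Lipschitz. Therefore
$$Y_{t,s}\ge e^{-3}\int_{\mathcal E}\varphi_\delta\big((M_0^2+\eta^2)^{1/2}\zeta\big)\Delta(M_0)\,d\zeta=e^{-3}\,\mathbb P(|Z|^2\le4N)\ge\tfrac34e^{-3}.\tag{15}$$

**Step 3: The determinant.** Fix $(t,s)$ and $z\in\mathcal Z$, and let $M=K+\sqrt v\,W$. Choose $\Lambda=N^C$ so that $\|\nabla\Phi(z)\|\le\Lambda$ on $\Omega$ and $\mathbb P(|M\omega|\le\Lambda)\ge1/2$. By (10) and the independence in Step 1,
$$\mathbb E\big[\varphi_\delta(\Phi(z))\Delta(\nabla\Phi(z));\Omega\big]\le N^C\,\mathbb E\varphi_\delta(\Phi(z))\;\mathbb E\big[\Delta(M^\omega);\|M^\omega\|\le\Lambda\big].$$
The vector $M\omega$ is independent of $M^\omega$, and $\|M\|\le\|M^\omega\|+2|M\omega|$. Using this and then (10) twice, we get for every unit vector $\omega'$
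$$\mathbb E\big[\Delta(M^\omega);\|M^\omega\|\le\Lambda\big]\le2\,\mathbb E\big[\Delta(M^\omega);\|M\|\le3\Lambda\big]\le N^C\,\mathbb E\Delta(M^{\omega'}).$$
So this factor is at most $N^C\Gamma_v$.

**Step 4: The density.** With $a\sim\mathcal N(0,v)$, the law of $\Phi(z)$ gives
$$\mathbb E\varphi_\delta(\Phi(z))=\mathbb E_a\,\varphi_\sigma\big(b'+(K-a)z\big).$$
If $v>0$, the function $a\mapsto e^{-a^2/2v}\varphi_\sigma(b'+Kz-az)$ is proportional to a Gaussian density. Its variance is at most $v$. By (13), its mean has modulus
$$\frac{v\,|z\cdot(b'+Kz)|}{\sigma^2+vr^2}\le\frac{\sqrt v\,|b'+Kz|}{2\sigma}\le C\sqrt{Nv}.$$
Since $v\le4^p\xi''(R^2)$, the assumption on $w$ puts at least half of its mass in $|a|\le w/2$. Thus
$$\mathbb E\varphi_\delta(\Phi(z))\le2\,\mathbb E_a\big[\varphi_\sigma(b'+(K-a)z);\,|a|\le w/2\big].$$
This also holds when $v=0$.

**Step 5: Comparison with the linear equation.** Combine Steps 3 and 4, drop the constraint (13), and use polar coordinates together with (9):
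$$\mathbb E[Y_{t,s};\Omega]\le N^C\int\Gamma_v\,\mathbb E_a\big[\psi_{K-a,\,b'/\sigma}(r^2/\sigma^2);\,|a|\le w/2\big]\frac{dr}r .$$
The integral runs over those $r\in(0,2]$ that satisfy (12).

Apply Lemma 1 with $\beta_1=r^2/\sigma^2$ and $\beta_2=1/(v+\eta^2)\le k/(2\mu^2)$. Then apply Lemma 2. With $\vartheta=\beta_1/\beta_2$, we obtain
$$\mathbb E[Y_{t,s};\Omega]\le N^C\int\frac1{\vartheta^{-k/4}-1}\,\frac{dr}r .$$
By (12), $\vartheta\le1-\alpha/2$ and $\vartheta\le N^Cr^2$. As $\alpha k\ge8$,
$$\frac1{\vartheta^{-k/4}-1}\le2\vartheta^{k/4}\le4\vartheta\,e^{-\alpha k/8}\le N^Cr^2e^{-\alpha k/8}.$$
Hence $\mathbb E[Y_{t,s};\Omega]\le N^Ce^{-\alpha k/8}$.

By (15), Markov's inequality and a union bound over the net, a violation has probability at most $N^{C(m+1)}e^{-\alpha k/8}+pe^{-N}$. The last term is absorbed into the first because $k\le N$. ∎

## C Proof of Theorem 3

We use the rigidity theorem of [BMP22, Corollary 1.5], stated in our normalization. For all $D,c>0$ there is $C$ such that, for large $N$ and with probability at least $1-N^{-D}$, every GOE eigenvalue with index in $[cN,(1-c)N]$ lies within $C\log N/\sqrt N$ of its semicircle quantile.

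Consequently, for a compact $\mathcal K\subset(-2,2)$ and with the same probability, every interval in $\sqrt N\mathcal K$ of length $\ell\ge C\log N/\sqrt N$ contains between $c\ell\sqrt N$ and $C\ell\sqrt N$ eigenvalues.

Write
$$H=\sqrt{p(p-1)}\,(W-x),\qquad\nabla^2g_2=\sqrt{p(p-1)}\,W',\qquad x=f_0\sqrt{p/(p-1)} .$$
Before the Kac–Rice re-weighting, $W$ and $W'$ are independent GOE matrices. Under $\mathbb P_{\mathcal I}$, the ratio $x/\sqrt{N+1}$ lies in a fixed compact interval $\mathcal I'\subset(-2,2)$. The next lemma rests on the identity behind [ABČ13, Lemma 3.3].

**Lemma 3.** *Let $\hat W,\hat W'$ be independent GOE matrices of size $N+1$, and let $\hat x$ be a uniformly chosen eigenvalue of $\hat W$. Form a triple from $\hat x$ and the compressions of both matrices to the orthogonal complement of its eigenvector, written in a uniformly random orthonormal basis. The law of $(x,W,W')$ under $\mathbb P_{\mathcal I}$ has density at most $N^C$ with respect to the law of this triple.*

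*Proof.* Under $\mathbb P_{\mathcal I}$, the joint density of $x$ and the eigenvalues $x_1,\dots,x_N$ of $W$ is proportional to
$$\mathbf 1\{x\in\sqrt{N+1}\,\mathcal I'\}\;e^{-\frac{p-1}{2p}x^2}\prod_j|x_j-x|\,e^{-x_j^2/4}\prod_{i<j}|x_i-x_j| .$$
This is the GOE eigenvalue density in dimension $N+1$, multiplied by
$$\pi(x)=\mathbf 1\{x\in\sqrt{N+1}\,\mathcal I'\}\,e^{-\frac{p-2}{4p}x^2}.$$
Under both laws, the eigenvectors of the first matrix are Haar distributed, and the second matrix is an independent GOE. So the density in question is $\pi(x)/\mathbb E\pi(\hat x)$.

On its support, $\log\pi$ is $C\sqrt N$-Lipschitz. By rigidity, there is an interval in the support, of length $C\log N/\sqrt N$ and containing a maximizer of $\pi$, that holds an eigenvalue with probability at least $1/2$. On this interval $\pi\ge N^{-C}\max\pi$. Thus $\mathbb E\pi(\hat x)\ge N^{-C}\max\pi/(2N+2)$. ∎

Put $\tilde H=H+\varepsilon\nabla^2g_2$. Apply rigidity, with $D$ large, to the GOE matrices $\hat W$ and $(\hat W+\varepsilon\hat W')/\sqrt{1+\varepsilon^2}$. By interlacing and Lemma 3, there is $w=c\sqrt N$ such that the following has $\mathbb P_{\mathcal I}$-probability tending to one.

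> **(R)** We have $\|H\|,\|\tilde H\|\le C\sqrt N$. Every interval in $[-2w,2w]$ of length $\ell\ge C\log N/\sqrt N$ contains between $c\ell\sqrt N$ and $C\ell\sqrt N$ eigenvalues of each of $H$ and $\tilde H$.

**Proof of part 1.** We bound $\lambda^{-1}$ by a Schur complement argument in the spirit of [APS+17]. Work first under the Gaussian law, before re-weighting. Write
$$W-x=\begin{pmatrix}\tau&u^\top\\u&M\end{pmatrix},\qquad Q=\tau-u^\top M^{-1}u,$$
and let $\mathbf e$ be the first basis vector. Then
$$|\det(W-x)|=|\det M|\,|Q|,\qquad|(W-x)^{-1}\mathbf e|=\frac{\sqrt{1+|M^{-1}u|^2}}{|Q|}.$$

Given $x$ and $M$, the variable $Q$ is a quadratic polynomial in Gaussians, with variance $2+2\|M^{-1}\|_F^2$. The $L^1$ and $L^2$ norms of such polynomials are equivalent by hypercontractivity. So, conditionally,
$$\mathbb E|Q|\ge c\sqrt{1+\|M^{-1}\|_F^2}\ge c\,\mathbb E\sqrt{1+|M^{-1}u|^2}.$$
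Multiply by $|\det M|\,\mathbf 1\{x\in\sqrt{N+1}\,\mathcal I'\}$ and integrate. This gives $\mathbb E_{\mathcal I}|H^{-1}\mathbf e|\le C$.

By rotation invariance we may replace $\mathbf e$ with an independent uniform unit vector $\omega$. Since $\mathbb E_\omega|H^{-1}\omega|\ge c/(\lambda\sqrt N)$, we conclude that $\mathbb E_{\mathcal I}\lambda^{-1}\le C\sqrt N$.

On (R), the $j$-th smallest eigenvalue of $|H|$ is at least $cj/\sqrt N$ for $j\ge C\log N$. Hence $S\le C(\lambda^{-1}+\sqrt N)\log N$. Using $\|H^{-1}\|_F\ge\lambda^{-1}$, we obtain
$$\kappa=O_{\mathbb P}(N\log N),\qquad\frac{\kappa^{3/2}}{\|H^{-1}\|_F}\le S^{3/2}\lambda^{-1/2}=O_{\mathbb P}(N\log^{3/2}N).$$
Theorem 1, with $\alpha$ arbitrarily small, now gives part 1.

**Proof of part 2.** Choose integers $k=k_N$ with
$$(m+1)\log N\ll k\ll\varepsilon N .$$
On (R), both $H$ and $\tilde H$ are $(k+m,\mu,w)$-dense with $\mu=Ck/\sqrt N$. Then $\eta^2=O(k/N)=o(\varepsilon)$. We apply Theorem 2 twice, with a small fixed $\alpha'$ in place of $\alpha$. Its failure probability tends to zero by the choice of $k$.

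Equation (1) can be written as
$$\varepsilon\nabla g_1+\tilde Hy+\sum_{j\ge3}\nabla\tilde f_j(y)=sy,\qquad s=\frac{p\tilde f(y)}{1+|y|^2}-pf_0 .$$
By (R) and the tensor norm bounds, with probability tending to one we have $|s|\le C\sqrt N(R+\varepsilon)$ for all $|y|\le R$. In both applications below, $\xi''(R^2)\le C(R^2+\varepsilon^2)$. So for a small constant $R$ and large $N$, we have $|s|\le w/2$ and the assumption on $w$ holds. Write $q=|y|^2$.

*First application.* Condition on $f_0$ and $f_2$. Use the matrix $H$, the subspace $\{0\}$, the vector $b=0$, and
$$h=\varepsilon(g_1+g_2)+\sum_{j\ge3}\tilde f_j,\qquad\xi(q)=\varepsilon^2\Big(pq+\binom p2q^2\Big)+(1+\varepsilon^2)\sum_{j\ge3}\binom pjq^j .$$
Here $\xi'\ge p\varepsilon^2\ge N^{-2}$. If $q>\varepsilon$, then (5) is immediate. If $q\le\varepsilon$, then (4) gives
$$6\binom p3q^2+o(\varepsilon^2)\ge q\big(\xi''(q)+\eta^2\big)>(1-\alpha')\Big(p\varepsilon^2+3\binom p3q^2\Big).$$
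Since $3\binom p3=p\binom{p-1}2$, this yields
$$(1+\alpha')\binom{p-1}2q^2\ge(1-\alpha'-o(1))\,\varepsilon^2,$$
which proves (5) for small $\alpha'$.

*Second application.* Condition on the parts of degree at most two of all the $l_i$. This fixes $U$. Use the matrix $\tilde H$, the vector $b=\varepsilon\nabla g_1$, and
$$h=\sum_{j\ge3}\tilde f_j,\qquad\xi(q)=(1+\varepsilon^2)\sum_{j\ge3}\binom pjq^j .$$
By (5), every stationary point in the ball has $q\ge c\varepsilon$. At such points $\xi'(q)\ge N^{-2}$ for large $N$, and $\eta^2=o(\xi''(q))$ uniformly. Moreover $\xi'(q)/\xi''(q)\ge\frac q2(1-Cq)$. Thus (4) gives
$$\operatorname{dist}(y,U)^2\ge(1-\alpha')(1-CR^2)(1-o(1))\,\frac{|y|^2}2 .$$
This proves (6) when $\alpha'$ and $R$ are small enough. ∎

## D Proof of Theorem 4

Let $\rho=\varepsilon^{2/3}$. We first show that, with probability tending to one, the Hessian at *every* point of $\mathrm{Crit}$ has at least $cN\rho$ eigenvalues of modulus at most $C\rho\sqrt N$.

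Take $x_0$ in a $\rho\sqrt N$-net of $\sqrt{N+1}\,\mathcal I'$, and define
$$\chi(u)=\Big(1-\frac{|u-x_0|}{\rho\sqrt N}\Big)_+,\qquad T=\big(\operatorname{tr}\chi(\hat W)^2\big)^{1/2}.$$
At least $T^2$ eigenvalues of $\hat W$ lie within $\rho\sqrt N$ of $x_0$. By rigidity, the median of $T$ is at least $c\sqrt{N\rho}$. By the Hoffman–Wielandt inequality, $T$ is $(\rho\sqrt N)^{-1}$-Lipschitz in the Frobenius norm. Gaussian concentration shows that $T$ falls below half its median with probability at most $e^{-cN^2\rho^3}=e^{-cN^2\varepsilon^2}$.

A union bound over the net and Lemma 3 show that the eigenvalue count fails with $\mathbb P_{\mathcal I}$-probability at most $N^Ce^{-cN^2\varepsilon^2}$. We also have $\mathbb E\,\#\mathrm{Crit}\le e^{CN}$ [ABČ13]. So the expected number of points at which the count fails tends to zero, provided $\varepsilon\sqrt N$ exceeds a large constant.

Let $\Pi$ project onto the span of these eigenvectors at the selected $\theta_0$. Since $G$ is independent of $L$, we have $|\Pi\nabla g_1|\ge c\sqrt{N\rho}$ with probability tending to one. The tensors defining $L$ and $G$ have operator norm at most $C\sqrt N$ with probability tending to one. On these events, (8) shows that a stationary point with $|y|\le1$ satisfies
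$$|\varepsilon\nabla g_1+Hy|\le C\sqrt N\,(|y|^2+\varepsilon|y|).$$
Apply $\Pi$, and use $\varepsilon\sqrt\rho=\rho^2$ and $\varepsilon\le\rho$. We get $c\rho^2\le C(\rho|y|+|y|^2)$, and hence $|y|\ge c\rho$. ∎

## E Proof of Corollary 1

Let $\gamma\sim\mathcal N(0,pI)$ be the gradient of the test loss at $\theta_0$, in the coordinates of Section 2. The expansion there gives
$$l(\theta)-l(\theta_0)=(1+|y|^2)^{-p/2}\,\gamma\cdot y+V,$$
where $V$ is centered, is independent of $\gamma$, and has variance $O(|y|^4)$ for $|y|\le1$.

So $\operatorname{corr}(y,\hat y)$ is the cosine of the angle between $y$ and $\hat y$, multiplied by a factor in $(0,1]$ that tends to one as $|y|\to0$. In part 1, the cosine tends to one and $|y(\varepsilon)|=O_{\mathbb P}(\varepsilon\sqrt\kappa)\to0$. In part 2, (6) bounds the squared cosine by $\frac12+\alpha$. ∎
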